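# Estimating quantiles over convex classes without noise assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study quantile regression over a convex, uniformly bounded function class when nothing is assumed about the noise. The error of a prediction is the amount by which its conditional level misses $\tau$ after a shift of at most $\varepsilon$. We construct a randomized estimator that solves $\mathrm{poly}(n,1/\varepsilon)$ weighted pinball problems per prediction, and we bound its expected error by an oracle inequality valid for every distribution. If the class contains a conditional quantile function and has uniform entropy of exact order $\varepsilon^{-2\varrho}$ with $0<\varrho<1$, the estimator attains the minimax error, which is $\min\{1,\varepsilon^{-\varrho}n^{-1/2}\}$, both up to logarithmic factors. In contrast, an SVM with weights fixed in advance can have error of order $\min\{1,\varepsilon^{-1}n^{-1/2}\}$, even for the linear kernel in the plane. For quantiles of $p$-average type we obtain $L_{p/(p+1)}$-rates whose exponent does not depend on $p$.

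## 1 Introduction

Suppose that $D=((x_1,y_1),\dots,(x_n,y_n))$ is an i.i.d. sample from a distribution $\mathrm P$ on $X\times\mathbb R$ with conditional distributions $\mathrm Q_x$, and fix $\tau\in(0,1)$. We wish to estimate a conditional $\tau$-quantile function, that is, an $f^*$ with
$$\mathrm Q_x((-\infty,f^*(x)))\le\tau\le \mathrm Q_x((-\infty,f^*(x)]).$$
Such functions minimize the risk $\mathcal R$ of the pinball loss $L(y,t):=\max\{\tau(y-t),(1-\tau)(t-y)\}$. This leads to the SVM
$$\arg\min_{f\in H}\ \lambda\|f\|_H^2+\frac1n\sum_{i=1}^nL(y_i,f(x_i)) \tag{1}$$
over a reproducing kernel Hilbert space (RKHS) $H$, see [13]. Steinwart and Christmann [11, 12] justified (1) by self-calibration inequalities of the form
$$\|f-f^*\|_{L_q(\mathrm P_X)}\le c_{\mathrm P}\sqrt{\mathcal R(f)-\mathcal R(f^*)}. \tag{2}$$
These require the $\mathrm Q_x$ to have enough mass near their quantiles, and the resulting rates deteriorate when this mass is unevenly distributed over $X$.

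Without covariates, a guarantee is available that needs no such condition: the level of the sample quantile is within $O(n^{-1/2})$ of $\tau$ for every distribution. Our goal is an analogue for regression. For a distribution $\mathrm Q$ on $\mathbb R$, a prediction $t$, and a resolution $\varepsilon\ge0$ we put
$$e_\varepsilon(\mathrm Q,t):=\max\big\{0,\ \mathrm Q((-\infty,t-\varepsilon))-\tau,\ \tau-\mathrm Q((-\infty,t+\varepsilon])\big\}.$$
Thus $e_\varepsilon(\mathrm Q,t)\le\eta$ means that $t$ is within $\varepsilon$ of a quantile whose level is within $\eta$ of $\tau$.

An excess risk of order $n^{-1/2}$ makes the average of $e_\varepsilon$ of order $\varepsilon^{-1}n^{-1/2}$, and we show that this is sharp for (1). We then show that, for a bounded convex class containing $f^*$, the factor $\varepsilon^{-1}$ can be replaced by an entropy integral at scale $\varepsilon$, times a logarithm. The estimator accesses the class only through weighted pinball problems. In place of (2) it uses the inequality
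$$e_\varepsilon(\mathrm Q,\mathbb EV)\,\max\{\varepsilon,\mathbb E|V-\mathbb EV|\}\le2\,\mathbb E\,\mathcal E_{\mathrm Q}(V), \tag{3}$$
where $V$ is a bounded *random* prediction and $\mathcal E_{\mathrm Q}$ is the excess pinball risk under $\mathrm Q$. Inequality (3) holds for all $\mathrm Q$. It suggests weighting each observation by the reciprocal of the fluctuation of the fit at that point. The difficulty is that the fluctuations depend on the weights, and the weights on the labels.

Weighting by the conditional density is a classical way to gain efficiency [6]. Closer to our aim, [4] reweights $\ell_1$-regression to recover a linear function when each label is exact with probability above $1/2$, and [9] obtains a logarithmic dependence on the accuracy in linear contextual search. Both rely on finite-dimensional geometry. We borrow three ideas from online learning: random stand-ins for unseen labels [3, 10], Gaussian smoothing of an optimal value [1], and letting the learner choose the order of the observations [5].

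## 2 Main results

Throughout, $F$ is a non-empty convex set of measurable functions $X\to[-1,1]$. To ensure measurability we assume that every element of $F$ is the pointwise limit of a sequence from a fixed countable subset. The letter $C$ denotes absolute constants that may change from line to line.

**Definition 2.1** *The level error of $f:X\to\mathbb R$ at resolution $\varepsilon\geq 0$ is*
$$\Lambda_\varepsilon(f):=\int_X e_\varepsilon(\mathrm Q_x,f(x))\,d\mathrm P_X(x).$$

If the $\mathrm Q_x$ are atom-free, $\Lambda_0(f)$ is the mean conditional coverage error $\int|\mathrm Q_x((-\infty,f(x)])-\tau|\,d\mathrm P_X(x)$. If they have densities bounded by $M$, then $\Lambda_0\le\Lambda_\varepsilon+M\varepsilon$.

Given a $\tau$-quantile $t^*$ of $\mathrm Q$, we write $\mathcal E_{\mathrm Q}(t):=\int (L(y,t)-L(y,t^*))\,d\mathrm Q(y)\ge0$, which is finite without moment conditions. The approximation error of $F$ is
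$$\mathcal A(F):=\inf_{f\in F}\int_X\mathcal E_{\mathrm Q_x}(f(x))\,d\mathrm P_X(x).$$
It vanishes if $F$ contains a conditional $\tau$-quantile function. We measure the size of $F$ by
$$h(u):=\sup_\nu\log\mathcal N(F,u,L_2(\nu)),\qquad J_n(\varepsilon):=1+\int_{1/\sqrt n}^1\sqrt{h(\varepsilon u)}\,du,$$
where $\mathcal N$ is the covering number and $\nu$ runs over the finitely supported distributions on $X$.

Let us now describe the estimator. Given $x_1,\dots,x_N$, let $K\subset[-1,1]^N$ be the closure of $\{(f(x_1),\dots,f(x_N)):f\in F\}$. A *weighted pinball problem* asks for a minimizer of $\sum_ic_iL(\tilde y_i,v_i)$ over $v\in K$, for given $c_i\ge0$ and $\tilde y_i\in\mathbb R$. If $F$ is a ball of an RKHS, this is a weighted SVM with a norm constraint.

Fix $\varepsilon\in(0,1/3]$ and put $\ell:=\log(1/\varepsilon)$ and $\gamma:=\ell/\lceil12N\ell/\varepsilon\rceil$. The following procedure opens the labels one at a time, in an order of its own choice. Its state consists of the set $U$ of unopened indices, weights $w_i\in[1,1/\varepsilon]$, and a threshold $\delta$. Given the state, let $g_i$, $i\in U$, be independent standard Gaussians, and let $V$ solve
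$$\min_{v\in K}\ \sum_{i\notin U}w_iL(y_i,v_i)-\sum_{i\in U}w_ig_iv_i. \tag{4}$$
This is a weighted pinball problem, since $L(1,v)=\tau(1-v)$ and $L(-1,v)=(1-\tau)(1+v)$ on $[-1,1]$. For $i\in U$ we define the *mean*, the *spread*, and the *influence* by
$$m_i:=\mathbb EV_i,\qquad s_i:=\mathbb E|V_i-m_i|,\qquad a_i:=w_i\,\mathbb E\,g_iV_i,$$
where the expectations are over $g$ only.

**Definition 2.2** *The reweighting procedure starts from $U=\{1,\dots,N\}$, $w_i=1$, and $\delta=1/N$. In each step it computes empirical versions $\hat m_i,\hat s_i,\hat a_i$ from $\lceil CN^2\varepsilon^{-2}\log(N/\varepsilon)\rceil$ independent solutions of (4). It then executes the first applicable rule, for one index.*

1. *If some $i\in U$ has $w_i<1/\varepsilon$ and $\hat a_i\le\delta/2$, multiply $w_i$ by $e^\gamma$.*
2. *If some $i\in U$ has $w_i>1$ and $\hat a_i\ge2\delta$, multiply $w_i$ by $e^{-\gamma}$.*
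3. *If some $i\in U$ has $w_i=1/\varepsilon$ or $w_i\hat s_i\ge2$, predict $t_i:=\hat m_i$, open $y_i$, and remove $i$ from $U$.*
4. *Otherwise, double $\delta$.*

*To compute $f_{D,\varepsilon}(x)$, insert $x$ at a uniformly random position among $x_1,\dots,x_n$, run the procedure with $N=n+1$, and return the prediction made for this position. If none is made within $600N^3\ell\varepsilon^{-2}$ steps, return $0$.*

Since a prediction is made before its label is opened, no label for $x$ is needed. Our main result is the following oracle inequality.

**Theorem 2.3** *Let $F$ be as above, $\tau\in(0,1)$, $n\ge1$, and $\varepsilon\in(0,1/3]$. Then for every distribution $\mathrm P$ on $X\times\mathbb R$ we have*
$$\mathbb E\,\Lambda_\varepsilon(f_{D,\varepsilon})\le C\log^{3/2}(1/\varepsilon)\,\frac{J_n(\varepsilon)}{\sqrt n}+\frac{2\mathcal A(F)}{\varepsilon},$$
*where the expectation is over $D$ and the internal randomization. Each prediction requires at most $Cn^5\varepsilon^{-4}\log^2(n/\varepsilon)$ weighted pinball problems.*

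It suffices to solve these problems to inverse polynomial accuracy. We have not tried to optimize their number. Note also that $f_{D,\varepsilon}$ need not belong to $F$.

For the lower bound, let $\mathrm{fat}(u)$ be the supremum of all $k$ for which there are $x_1,\dots,x_k\in X$ and $r\in\mathbb R^k$ such that every $\sigma\in\{\pm1\}^k$ admits an $f_\sigma\in F$ with $\sigma_j(f_\sigma(x_j)-r_j)\ge u$ for all $j$.

**Theorem 2.4** *For every $n\geq1$, $\varepsilon>0$, and every possibly randomized estimator $f_D$, there is a $\mathrm P$ with a conditional $\tau$-quantile function in $F$ such that*
$$\mathbb E\,\Lambda_\varepsilon(f_D)\ge\frac{\min\{\tau,1-\tau\}}{32}\min\Big\{1,\sqrt{\mathrm{fat}(2\varepsilon)/n}\Big\}.$$

Mendelson and Vershynin [7] proved that $h(C\varepsilon)\le C\,\mathrm{fat}(2\varepsilon)\log(1/\varepsilon)$ for $\varepsilon\le1/3$. Hence, for fixed $\tau$, our estimator is minimax optimal up to a factor of order $\log^2(1/\varepsilon)$ for *every* class $F$ with $J_n(\varepsilon)^2=O(h(C\varepsilon))$. We make no optimality claim for other classes.

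**Example 2.5** *Suppose that for some $a\ge1$ and $\varrho\in(0,1)$ we have*
$$h(u)\le au^{-2\varrho},\qquad u>0. \tag{5}$$
*If $\mathcal A(F)=0$, Theorem 2.3 gives the order $\log^{3/2}(1/\varepsilon)\,\varepsilon^{-\varrho}n^{-1/2}$. If (5) is of the exact order, this matches the lower bound up to logarithms, as long as $\varepsilon^{-2\varrho}\le n$. This applies to suitably scaled balls of the Sobolev space $W^m$ over a ball in $\mathbb R^d$, where $\varrho=d/(2m)<1$, and to the increasing functions from an interval to $[-1,1]$, where $\varrho=1/2$. See [11, 14] for the entropy bounds.*

If $F$ spans a space of dimension $d$, then $h(u)\le d\log(3/u)$ for $u\le1$, and the first term in Theorem 2.3 is at most $C\log^2(1/\varepsilon)\sqrt{d/n}$. The next theorem shows that a single SVM is far from this already for $d=2$, however $\lambda$ is tuned.

**Theorem 2.6** *Let $\tau=1/2$, let $X$ be the unit disc, $H$ the RKHS of the linear kernel, and $F$ its unit ball. For all $n\ge1$, $\varepsilon\in(0,1/10]$, and $w:X\to(0,\infty)$, there is a $\mathrm P$ with a conditional median in $F$ for which the following holds with probability at least $1/50$. For all $\lambda\ge0$, every minimizer $f$ of $\lambda\|f\|_H^2+\sum_iw(x_i)L(y_i,f(x_i))$, over $H$ or over $F$, satisfies*
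$$\Lambda_\varepsilon(f)\ge\frac18\min\Big\{1,\frac1{800\,\varepsilon\sqrt n}\Big\}.$$

At resolution $\varepsilon=n^{-1/2}$, the worst-case error of this SVM therefore does not tend to zero, while that of $f_{D,\varepsilon}$ is $O(n^{-1/2}\log^2n)$.

The resolution does not have to be chosen in advance.

**Corollary 2.7** *For $n\ge4$ there is an estimator $f_D$, depending only on $\tau$ and $F$ and solving polynomially many weighted pinball problems per prediction, with the following property. If (5) holds and $\mathcal A(F)=0$, then for all $\varepsilon\in[3/n,1]$,*
$$\mathbb E\,\Lambda_\varepsilon(f_D)\le C_\varrho\sqrt a\,\log^{3/2}(n)\,\varepsilon^{-\varrho}n^{-1/2},$$
*where $C_\varrho$ depends only on $\varrho$.*

Let us finally return to the setting of [11]. There, $\mathrm P$ has a $\tau$-quantile of *$p$-average type $\alpha$* if, for almost all $x$ and all $s\in[0,\alpha]$, both $(f^*(x)-s,f^*(x))$ and $(f^*(x),f^*(x)+s)$ have $\mathrm Q_x$-mass at least $b(x)s$, where $b>0$ and $b^{-1}\in L_p(\mathrm P_X)$. We write $\bar f$ for $f$ clipped to $[-1,1]$.

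**Corollary 2.8** *Let $\mathrm P$ be a distribution on $X\times[-1,1]$ with a $\tau$-quantile of $p$-average type $\alpha$, where $p\in(0,\infty]$, and let $q:=p/(p+1)$. Let $H$ be a separable RKHS of measurable functions with $\|\cdot\|_\infty\le\|\cdot\|_H$ whose unit ball satisfies (5). Assume that for some $c\ge1$ and $\beta\in(0,1]$,*
$$\inf_{f\in H}\ \lambda\|f\|_H^2+\mathcal R(f)-\mathcal R(f^*)\le c\lambda^\beta,\qquad\lambda>0.$$
*Then the estimator $f_D$ obtained from Definition 2.2 for a ball of $H$, with radius and resolution depending only on $n,c,\beta,\varrho$, satisfies*
$$\mathbb E\,\|\bar f_D-f^*\|_{L_q(\mathrm P_X)}=O\big(n^{-\frac{\beta}{2\beta+2\varrho}}\log^{3/2}n\big).$$

Under these assumptions, [12] improved the exponent of [11] for the SVM (1) to
$$\min\Big\{\frac{\beta}{2\beta+2\varrho+2\beta(1-q)(1-\varrho)},\ \frac\beta{\beta+1}\Big\},$$
in the stronger norm of $L_{2q}$. In the norm $L_q$ of [11], our exponent is strictly larger whenever $p<\infty$ or $\beta+2\varrho<1$.

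## 3 Proofs

We begin with a slightly more flexible form of (3).

**Lemma 3.1** *Let $\mathrm Q$ be a distribution on $\mathbb R$ and $V$ a bounded random variable. Put $m:=\mathbb EV$ and $s:=\mathbb E|V-m|$. If $|t-m|\le\varepsilon/2$, then*
$$e_\varepsilon(\mathrm Q,t)\max\{\varepsilon,s\}\le2\,\mathbb E\,\mathcal E_{\mathrm Q}(V).$$

***Proof:*** The function $\mathcal E_{\mathrm Q}$ is convex and non-negative. Its left and right derivatives at $u$ are $\mathrm Q((-\infty,u))-\tau$ and $\mathrm Q((-\infty,u])-\tau$, compare [11, Proposition 3.2]. We may assume $e:=e_\varepsilon(\mathrm Q,t)>0$ and, by symmetry, $e=\mathrm Q((-\infty,t-\varepsilon))-\tau$. The tangent at $t-\varepsilon$ and non-negativity give
$$\mathcal E_{\mathrm Q}(v)\ge e\,(v-t+\varepsilon)_+\ge e\,(v-m+\varepsilon/2)_+,\qquad v\in\mathbb R.$$
Now $\mathbb E(V-m+\varepsilon/2)_+$ is at least $\varepsilon/2$ by Jensen's inequality. It is also at least $\mathbb E(V-m)_+=s/2$. ∎

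Next we fix $x_1,\dots,x_N$, where $N=n+1$, and a vector $v^0\in K$. Given a state of the procedure and $z\in\mathbb R^U$, we put
$$\varphi(z):=\max_{v\in K}\Big(\sum_{i\in U}z_iv_i-\sum_{i\notin U}w_i\big(L(y_i,v_i)-L(y_i,v_i^0)\big)\Big),\qquad\Phi:=\mathbb E\,\varphi\big((w_ig_i)_{i\in U}\big).$$
Taking $v=v^0$ shows $\Phi\ge0$. The function $\varphi$ is convex and Lipschitz, and the $U$-coordinates of any maximizer form a subgradient. Hence $V_i=\partial_i\varphi((w_jg_j)_{j\in U})$ almost surely for $i\in U$. In particular, $m_i$, $s_i$, and $a_i$ do not depend on how ties in (4) are broken. Moreover, for $i\in U$ we have
$$\frac{\partial\Phi}{\partial\log w_i}=a_i,\qquad\Big|\frac{\partial a_i}{\partial\log w_i}\Big|=\big|w_i\,\mathbb E\,g_iV_i(g_i^2-1)\big|\le\frac{\sqrt2}\varepsilon. \tag{6}$$
The first identity follows by dominated convergence. For the second, write $a_i$ as the integral of $z_i\partial_i\varphi(z)$ against the density of $(w_jg_j)_{j\in U}$, and differentiate this density. The bound then follows from the Cauchy–Schwarz inequality.

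The following lemma describes the effect of opening a label.

**Lemma 3.2** *Let $i\in U$, and let $\Phi_y$ be the value of $\Phi$ after $i$ has been opened with label $y$. Then $\Phi_y\le\Phi+2w_i$, and*
$$\Phi_y\le\Phi-w_i\,\mathbb E\big(L(y,V_i)-L(y,v_i^0)\big)+4a_i.$$

***Proof:*** We condition on $g_j$, $j\in U\setminus\{i\}$, and write $w:=w_i$ and $g:=g_i$. Let $G(v)$ be the expression maximized in the definition of $\varphi$, without the term $z_iv_i$. Put $\psi(z):=\max_{v\in K}(G(v)+zv_i)$. Let $T(g)$ be the right derivative of $\psi$ at $wg$. Then $T$ is non-decreasing, $T(g)$ is the $i$-th coordinate of a maximizer, and $T(g)=V_i$ almost surely.

Let $v^y$ maximize $G(v)-wL(y,v_i)$ over $K$, and put $u:=v^y_i$. Adding the optimality inequalities of the two maximizers gives
$$g\,(T(g)-u)\ge L(y,u)-L(y,T(g))\ge-\max\{\tau,1-\tau\}\,|T(g)-u|.$$
Since $\max\{\tau,1-\tau\}<1$, we conclude that $T(-1)\le u\le T(1)$.

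For $g\ge0$ let $\Delta(g):=T(g)-T(-g)$, which is non-negative and non-decreasing. If $g\ge1$, then $|T(g)-u|+|T(-g)-u|=\Delta(g)$. If $|g|<1$, then $|T(g)-u|\le\Delta(1)$. Using $\Pr(|g|<1)\le3\,\mathbb E\,g\mathbf 1_{\{g\ge1\}}$, we obtain
$$\mathbb E|T(g)-u|\le\mathbb E\,\Delta(g)\mathbf 1_{\{g\ge1\}}+\Delta(1)\Pr(|g|<1)\le4\,\mathbb E\,g\Delta(g)\mathbf 1_{\{g\ge0\}}=4\,\mathbb E\,gT(g). \tag{7}$$
After $i$ is opened, the new maximum equals $G(v^y)-w(L(y,u)-L(y,v_i^0))$, and we have $G(v^y)\le\psi(0)\le\mathbb E\psi(wg)$. Since $L(y,\cdot)$ is $1$-Lipschitz, the difference of losses is at most $2$ in absolute value, and (7) gives
$$L(y,u)\ge\mathbb EL(y,T(g))-4\,\mathbb E\,gT(g).$$
Integrating over the remaining $g_j$ yields both assertions. ∎

The next lemma shows that the influences cannot all be large while the weighted spreads are all small. This is where the convexity of $F$ is essential. We need three standard facts about a standard Gaussian vector $g$ in $\mathbb R^M$. Write $\|z\|^2:=M^{-1}\sum_iz_i^2$, and for a non-empty subset $S$ of the unit ball of this norm put $W_S:=\sup_{z\in S}M^{-1}\sum_ig_iz_i$.

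* Dudley's bound [15, Chapter 5]: $\mathbb EW_S\le Cu_0+CM^{-1/2}\int_{u_0}^1\sqrt{\log\mathcal N(S,u,\|\cdot\|)}\,du$ for all $u_0\in(0,1]$.
* The Gaussian Poincaré inequality [2]: $\operatorname{Var}W_S\le1/M$.
* Nelson's hypercontractivity theorem [8]: for $r\in[0,1]$, the operator $T_rZ(g):=\mathbb E_{g'}Z(rg+\sqrt{1-r^2}\,g')$, where $g'$ is an independent copy of $g$, satisfies $\|T_rZ\|_{L_2}\le\|Z\|_{L_{1+r^2}}$.

**Lemma 3.3** *If $U\neq\emptyset$ and $w_is_i\le3$ for all $i\in U$, then*
$$\min_{i\in U}a_i\le C\sqrt\ell\,J_n(\varepsilon)\,|U|^{-1/2}.$$

***Proof:*** Let $M:=|U|$ and $\mathcal Z:=\{(w_i(v_i-m_i))_{i\in U}:v\in K\}$. This set is compact and convex. It contains the random vector $Z:=(w_i(V_i-m_i))_{i\in U}$, and hence also $\mathbb EZ=0$. Since $w_i\le1/\varepsilon$, we have $\log\mathcal N(\mathcal Z,u,\|\cdot\|)\le h(\varepsilon u)$. Let $S:=\{z\in\mathcal Z:\|z\|\le1\}$. The first two facts, with $u_0=n^{-1/2}\le(2/M)^{1/2}$, give
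$$(\mathbb EW_S^2)^{1/2}\le CJ_n(\varepsilon)M^{-1/2}. \tag{8}$$

Our assumption controls only the first moments of $Z$, so we smooth it. Put $r:=\ell^{-1/2}\le 1$ and $\tilde Z:=T_rZ$, coordinatewise. By convexity, $\tilde Z$ takes values in $\mathcal Z$. From $|Z_i|\le2/\varepsilon$ and $\mathbb E|Z_i|\le3$ we get
$$\mathbb E|Z_i|^{1+r^2}\le3(2/\varepsilon)^{1/\ell}\le17,$$
and therefore $\|\tilde Z_i\|_{L_2}\le17$ by Nelson's theorem. Since $T_r$ is self-adjoint and $T_rg_i=rg_i$, we also have $\mathbb E\,g_i\tilde Z_i=ra_i$. Finally, $\tilde Z/\max\{1,\|\tilde Z\|\}\in S$. Consequently,
$$\frac rM\sum_{i\in U}a_i=\mathbb E\,\frac1M\sum_{i\in U}g_i\tilde Z_i\le\mathbb E\,W_S\max\{1,\|\tilde Z\|\}\le(\mathbb EW_S^2)^{1/2}(1+17^2)^{1/2}.$$
The assertion now follows from (8). ∎

***Proof of Theorem 2.3:*** We first keep $x_1,\dots,x_N$ fixed, let the labels $y_i\sim\mathrm Q_i:=\mathrm Q_{x_i}$ be independent, and run the procedure until $U=\emptyset$. We analyze a *corrected* run, in which every estimate violating
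$$|\hat a_i-a_i|\le\frac1{8N},\qquad|\hat s_i-s_i|\le\frac\varepsilon8,\qquad|\hat m_i-m_i|\le\frac\varepsilon8 \tag{9}$$
is replaced by the exact value. This correction does not use unopened labels. Note that $\delta\ge1/N$ at all times, that $\varepsilon/(13N)\le\gamma\le\varepsilon/(12N)$, and that the weights stay in $[1,1/\varepsilon]$ because $\ell/\gamma$ is an integer. We follow the potential
$$\Psi:=\Phi+\delta\sum_{i\in U}\log\frac1{\varepsilon w_i}\ \ge\ 0.$$

*Rules 1 and 2.* By (6), the influence $a_i$ changes by at most $\sqrt2\gamma/\varepsilon\le\delta/8$ while $\log w_i$ moves by $\gamma$. By (9), we thus have $a_i\le3\delta/4$ along a move of Rule 1, and $a_i\ge7\delta/4$ along a move of Rule 2. Since $\partial\Psi/\partial\log w_i=a_i-\delta$, either move lowers $\Psi$ by at least
$$\gamma\delta/4\ge\varepsilon/(52N^2). \tag{10}$$

*Rule 4.* Here Rule 3 does not apply, so every $i\in U$ has $w_i<1/\varepsilon$ and $w_is_i\le3$. Rule 1 does not apply either, so every $i\in U$ has $a_i\ge3\delta/8$. Lemma 3.3 shows that, before the doubling,
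$$\delta\le\Gamma\,|U|^{-1/2},\qquad\text{where }\Gamma:=C\sqrt\ell\,J_n(\varepsilon)\ge1.$$
The doubling therefore raises $\Psi$ by at most $\delta|U|\ell\le\ell\min\{\delta N,\Gamma^2/\delta\}$. Each value of $\delta$ is doubled at most once. Summing two geometric series, we see that Rule 4 raises $\Psi$ by at most $4\ell\Gamma\sqrt N$ in total. Moreover, since $U$ only shrinks, we have at all times
$$\delta\le2\Gamma\,|U|^{-1/2}. \tag{11}$$

*Rule 3.* The selected index satisfies $w_i=1/\varepsilon$ or $w_is_i\ge15/8$. In both cases $w_i\max\{\varepsilon,s_i\}\ge1$, so Lemma 3.1 gives
$$e_\varepsilon(\mathrm Q_i,t_i)\le2w_i\,\mathbb E\,\mathcal E_{\mathrm Q_i}(V_i).$$
In both cases we also have $w_i>1$, because $s_i\le1$. As Rule 2 does not apply, it follows that $a_i\le3\delta$. Conditionally on the run so far, the unopened label $y_i$ still has distribution $\mathrm Q_i$. Removing $i$ from $U$ does not increase the second term of $\Psi$. By Lemma 3.2, the conditional expectation of the change of $\Psi$ is thus at most
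$$-\tfrac12e_\varepsilon(\mathrm Q_i,t_i)+\varepsilon^{-1}\mathcal E_{\mathrm Q_i}(v_i^0)+12\delta. \tag{12}$$

*Number of steps.* Initially $\Psi\le N+\ell$. Rule 3 is used at most $N$ times, and by Lemma 3.2 each use raises $\Psi$ by at most $2/\varepsilon$. Rule 4 requires $3\delta/8\le a_i\le1/\varepsilon$. Hence it is used at most $1+\log_2(3N/\varepsilon)$ times and raises $\Psi$ by at most $6N\ell/\varepsilon$ in total. The initial value and all increases add up to at most $10N\ell/\varepsilon$. By (10) and $\Psi\ge0$, Rules 1 and 2 are used at most $520N^3\ell\varepsilon^{-2}$ times. So the corrected run reaches $U=\emptyset$ within $600N^3\ell\varepsilon^{-2}$ steps.

*Total error.* By Dudley's bound and $h(u)\le h(\varepsilon u)$, the initial value of $\Psi$ is also at most $C\sqrt NJ_n(\varepsilon)+\ell$. By (11), the values of $\delta$ at the $N$ uses of Rule 3 add up to at most $4\Gamma\sqrt N$. Summing all changes of $\Psi$, and using (12) and $\Psi\ge0$, we find
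$$\mathbb E\sum_{i=1}^Ne_\varepsilon(\mathrm Q_i,t_i)\le C\ell^{3/2}J_n(\varepsilon)\sqrt N+\frac2\varepsilon\sum_{i=1}^N\mathcal E_{\mathrm Q_i}(v_i^0). \tag{13}$$

*The actual run.* We have $|V_i|\le1$ and $|w_ig_iV_i|\le|g_i|/\varepsilon$. Apply Hoeffding's inequality for sub-Gaussian variables and a union bound over all steps and indices. If the constant in Definition 2.2 is large enough, then (9) holds throughout with probability at least $1-1/N$. On this event the actual and the corrected run agree. Since $e_\varepsilon\le1$, inequality (13) holds for the actual run after adding $1$ to its right-hand side.

*Random design.* Let $(x,y)\sim\mathrm P$ be independent of $D$, and insert it at a uniform position $\pi$. The resulting $N$ pairs are i.i.d. and independent of $\pi$. Moreover, $f_{D,\varepsilon}(x)$ equals the prediction $t_\pi$ of the complete run. Hence
$$\mathbb E\,\Lambda_\varepsilon(f_{D,\varepsilon})=\frac1N\,\mathbb E\sum_{i=1}^Ne_\varepsilon(\mathrm Q_{x_i},t_i).$$
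Given $f_0\in F$, we apply (13) conditionally on the design with $v_i^0:=f_0(x_i)$. Integrating and taking the infimum over $f_0$ gives the oracle inequality. The number of pinball problems is the number of steps times the number of solutions per step. ∎

Let us verify that approximate solutions suffice. Suppose that $\tilde v\in K$ is within $\zeta$ of the maximum $\varphi(z)$. Then for $r>0$ and almost all $z$, convexity places both $\tilde v_i$ and $\partial_i\varphi(z)$ between $\partial_i\varphi(z-r\mathbf e_i)-\zeta/r$ and $\partial_i\varphi(z+r\mathbf e_i)+\zeta/r$, where $\mathbf e_i$ is the $i$-th unit vector. As $w_i\ge1$, the laws of $w_ig_i\pm r$ are within $r$ in total variation. Taking $r=\sqrt\zeta$ gives $\mathbb E|\tilde v_i-V_i|\le4\sqrt\zeta$, and hence $\mathbb E|g_i(\tilde v_i-V_i)|\le3\zeta^{1/4}$. An accuracy $\zeta=(\varepsilon/(CN))^4$ is therefore enough for (9).

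***Proof of Theorem 2.4:*** Let $k:=\min\{n,\mathrm{fat}(2\varepsilon)\}$, where we may assume $k\ge1$. Choose $x_j$, $r$, and $f_\sigma$ as in the definition of $\mathrm{fat}(2\varepsilon)$, and identify $f_\sigma$ with its vector of values. For $\xi\in\mathbb R^k$ with sign vector $\sigma$ we have $\langle\xi,f_\sigma-r\rangle\ge2\varepsilon\|\xi\|_1$. By the separation theorem, the convex hull of the $f_\sigma$ contains $r+[-2\varepsilon,2\varepsilon]^k$. We may thus assume $f_\sigma(x_j)=r_j+2\varepsilon\sigma_j$.

Put $\tau_0:=\min\{\tau,1-\tau\}$ and $\eta:=(\tau_0/8)\sqrt{k/n}$. Under $\mathrm P_\sigma$, let $x$ be uniform on $\{x_1,\dots,x_k\}$. Given $x_j$, let $y=r_j-2\varepsilon$ with probability $\tau-\sigma_j\eta$, and $y=r_j+2\varepsilon$ otherwise. Then $f_\sigma$ is a conditional $\tau$-quantile function, and $e_\varepsilon(\mathrm Q_{x_j},t)\ge\eta$ whenever $\sigma_j(t-r_j)\le0$.

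Suppose that $\sigma$ and $\sigma'$ differ in one coordinate. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence gives
$$\mathrm{KL}(\mathrm P_\sigma^n,\mathrm P_{\sigma'}^n)\le\frac{16n\eta^2}{k\tau_0}\le\frac18.$$
By Pinsker's inequality, the total variation distance is at most $1/4$. For uniformly distributed $\sigma$, each event $\sigma_j(f_D(x_j)-r_j)\le0$ therefore has probability at least $3/8$. Averaging over $j$ yields a $\sigma$ with $\mathbb E\Lambda_\varepsilon(f_D)\ge\eta/4$. ∎

***Proof of Theorem 2.6:*** Put $\eta:=\min\{1,(800\varepsilon\sqrt n)^{-1}\}$. Let $\mathrm P_X$ be uniform on the four points $(1/2,\pm4\varepsilon)$ and $(\pm4\varepsilon,1/2)$. After exchanging the coordinates and rescaling $\lambda$, we may assume that the largest of their four weights equals $1$ and is attained in the second pair.

Let $\theta^*:=(0,1/2)$. In the second pair, let $y$ be a uniform random sign. In the first pair, let $y=\langle\theta^*,x\rangle$ with probability $\eta$, and let $y$ be a uniform random sign otherwise. Then $\langle\theta^*,\cdot\rangle\in F$ is a conditional median.

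Let $n_0$ count the labels that are not signs, and put $S:=\sum_{i:\,|y_i|=1}w(x_i)\,y_i\,x_{i,2}$. Then $S$ is a sum of $n$ i.i.d. symmetric variables that are bounded by $1/2$ and have variance at least $1/16$. Hence $\mathbb ES^4\le7(\mathbb ES^2)^2$, and the Paley–Zygmund inequality gives $\Pr(S\le-\sqrt n/8)\ge1/25$. Since $\mathbb En_0=\eta n/2$, Markov's inequality gives $\Pr(4\varepsilon n_0\ge\sqrt n/8)\le1/50$. With probability at least $1/50$ we therefore have
$$S+4\varepsilon n_0<0. \tag{14}$$

Now let $f=\langle\theta,\cdot\rangle$ satisfy $\Lambda_\varepsilon(f)<\eta/8$. Then $|\langle\theta-\theta^*,x\rangle|\le\varepsilon$ at both points of the first pair, since otherwise $e_\varepsilon\ge\eta/2$ at a point of mass $1/4$. It follows that $|\theta_1|\le2\varepsilon$ and $|\theta_2-1/2|\le1/4$. In particular, $\theta_2>0$ and $|f|<1$ at all four points.

Decreasing $\theta_2$ slightly thus decreases $\|f\|_H$. In the same direction, the one-sided derivative of $\sum_iw(x_i)|y_i-\langle\theta,x_i\rangle|$ is at most $S+4\varepsilon n_0$. On the event (14), $f$ is therefore not a minimizer for any $\lambda\ge0$. ∎

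***Proof of Corollary 2.7:*** Let $k:=\lceil\log_2n\rceil$, $\varepsilon_j:=2^{-j}$, and $f_j:=f_{D,\varepsilon_j}$ for $2\le j\le k$. Put $u_2:=f_2$. For $j>2$, let $u_j(x)$ be the point of $[u_{j-1}(x)-\varepsilon_{j-1},u_{j-1}(x)+\varepsilon_{j-1}]$ closest to $f_j(x)$. We define $f_D:=u_k$ and claim that
$$e_{\varepsilon_j}(\mathrm Q_x,u_j(x))\le\eta:=\max_{2\le i\le j}e_{\varepsilon_i}(\mathrm Q_x,f_i(x)).$$
Indeed, $I:=\{t:e_0(\mathrm Q_x,t)\le\eta\}$ is a closed interval, and $e_\varepsilon(\mathrm Q_x,t)\le\eta$ if and only if $\operatorname{dist}(t,I)\le\varepsilon$. By induction, the interval onto which we project meets $I$. So $u_j(x)$ lies between $f_j(x)$ and a point of $I$, which proves the claim.

Since $|f_D-u_j|\le2\varepsilon_j$, we obtain $\Lambda_{3\varepsilon_j}(f_D)\le\sum_{i\le j}\Lambda_{\varepsilon_i}(f_i)$. Given $\varepsilon\in[3/n,1]$, choose the smallest $j\ge2$ with $3\varepsilon_j\le\varepsilon$. Then $j\le k$ and $\varepsilon_j\ge\varepsilon/6$. The assertion follows from Theorem 2.3 and (5) by summing a geometric series. ∎

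***Proof of Corollary 2.8:*** Put $\varepsilon:=n^{-\beta/(2\beta+2\varrho)}$ and $B:=3\sqrt c\,\varepsilon^{1-1/\beta}$. The approximation assumption with $\lambda=\varepsilon^{2/\beta}$ provides an $f_0\in H$ with $\|f_0\|_H\le B$ and excess risk at most $2c\varepsilon^2$. We divide the labels by $B$, apply Theorem 2.3 to the unit ball of $H$ at resolution $\varepsilon/B\le1/3$, and multiply the predictions by $B$. By (5), the resulting estimator satisfies
$$\mathbb E\Lambda_\varepsilon(f_D)=O\big(\varepsilon^{-\varrho/\beta}n^{-1/2}\log^{3/2}n\big)+4c\varepsilon=O(\varepsilon\log^{3/2}n).$$
The type condition gives $e_\varepsilon(\mathrm Q_x,t)\ge b(x)\min\{\alpha,(|t-f^*(x)|-\varepsilon)_+\}$. Since $|\bar f_D-f^*|\le\min\{2,|f_D-f^*|\}$, it follows that
$$|\bar f_D(x)-f^*(x)|\le\varepsilon+\max\{1,2/\alpha\}\,b(x)^{-1}e_\varepsilon(\mathrm Q_x,f_D(x)).$$
Hölder's inequality with $1/q=1/p+1$ now yields
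$$\|\bar f_D-f^*\|_{L_q(\mathrm P_X)}\le2^{1/q}\Big(\varepsilon+\max\{1,2/\alpha\}\,\|b^{-1}\|_{L_p(\mathrm P_X)}\,\Lambda_\varepsilon(f_D)\Big),$$
and it remains to take expectations. ∎
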